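# Testing optimality under cumulative prospect theory with incomplete preference information: Universality and ∃ℝ-completeness

Claude

*Autonomous unpublished manuscript*

**Keywords:** Decision analysis; Cumulative prospect theory; Stochastic dominance; Revealed preference; Computational complexity

## Abstract

Weighted prospect stochastic dominance is insensitive to whether probability weighting functions are concave for small probabilities, and optimization models based on it omit this requirement. This paper asks what the requirement does to the problem of testing whether a benchmark is optimal for *some* decision maker. We consider S-shaped value functions and inverse S-shaped weighting functions, with either fixed positive curvature thresholds or an unknown inflection point. We first show that the marginal rates of substitution compatible with one choice among losses can form any set of positive vectors defined by finitely many weak polynomial inequalities with integer coefficients. We then prove that testing optimality is complete for the existential theory of the reals (∃ℝ) for finite menus, and ∃ℝ-hard for portfolio sets. This holds on instances where the benchmark is always optimal once concavity is dropped. Hence, no mixed-integer linear program constructible in polynomial time performs the test unless NP = ∃ℝ. Hardness persists for strict optimality and, separately, for decision makers arbitrarily close to risk neutrality. For two choices from finite menus of gains, ∃ℝ-completeness holds even without shape restrictions, which covers rank-dependent utility.

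## 1. Introduction

When preferences are only known to belong to some class, two questions can be asked about a benchmark alternative. Is there an alternative that every decision maker in the class prefers to it? Is there a decision maker in the class for whom it is the best alternative? Under expected utility theory (EUT), these questions of dominance and optimality are known to be different (Fishburn, 1974). Nevertheless, the second question remains a linear one, and optimality tests based on linear programming are available for finite menus and for portfolios (see, e.g., Bawa et al., 1985; Kopa & Post, 2009; Post, 2003; Post & Levy, 2005).

Under cumulative prospect theory (CPT; Tversky & Kahneman, 1992), the dominance question is well understood. Levy and Wiener (1998) and Baucells and Heukamp (2006) characterize dominance between two prospects. Xu and Liesiö (2025) develop mixed-integer linear programming (MILP) models that search a feasible set for a prospect dominating the benchmark. They model inverse S-shaped probability weighting by convexity for large probabilities alone, because concavity for small probabilities has no effect on dominance. They also interpret the absence of a dominating prospect as showing that the benchmark is optimal for some CPT preferences. This raises the question of whether the omitted concavity is equally harmless for optimality, and whether optimality can be tested with a comparable MILP model.

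The closest work on optimality with unknown probability weights is that of Polisson et al. (2020), who reduce the test of rank-dependent utility (RDU; Quiggin, 1982) to a finite system of bilinear inequalities. However, a bilinear formulation does not rule out a simpler one. Egozcue (2026) proves NP-completeness for rationalizing many pairwise choices by probabilistically sophisticated preferences, where beliefs are unknown and no functional form is imposed. We are not aware of a hardness result for testing CPT or RDU with known probabilities.

We show that, with concavity, a single choice among losses can encode an arbitrary system of polynomial inequalities (Theorem 1 and Corollary 1). As a result, testing optimality in a finite menu is ∃ℝ-complete (Theorem 2), that is, exactly as hard as solving such systems over the reals. In every constructed instance the benchmark is undominated, and it is optimal if concavity is not required. Extreme curvature is not needed for hardness (Theorem 3). With two observed choices, neither losses nor shape restrictions are needed (Theorem 4), so the nonlinearity in tests of RDU on finite menus cannot be removed unless NP = ∃ℝ.

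These results are of the type introduced by Mnëv (1988) for point configurations and obtained by Datta (2003) for Nash equilibria. Breaking polynomials into elementary operations is standard in that literature, and separating constraints by disjoint outcome ranges is also used by Egozcue (2026). The new step is to obtain multiplication from the curvature assumptions of CPT and a single choice.

Section 2 gives the definitions, and Section 3 characterizes the preferences compatible with one choice in a family of menus. Section 4 derives the complexity results, Section 5 presents two examples, and Section 6 concludes.

## 2. Dominance and optimality under incomplete preference information

A prospect $X$ is a real random variable on a finite state-space, and the reference outcome is $0$. A probability weighting function (PWF) is a strictly increasing map $w:[0,1]\to[0,1]$ with $w(0)=0$ and $w(1)=1$. A decision maker is a triple $(u,w^-,w^+)$ of a strictly increasing value function $u:\mathbb R\to\mathbb R$ with $u(0)=0$ and two PWFs. Strict monotonicity excludes the constant value function, under which every choice is optimal. The value of $X$ is

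$$V(X)=\sum_{t<0}u(t)\big[w^-(\mathbb P(X\le t))-w^-(\mathbb P(X<t))\big]+\sum_{t>0}u(t)\big[w^+(\mathbb P(X\ge t))-w^+(\mathbb P(X>t))\big].\tag{1}$$

Let $U^S$ consist of the value functions that are convex on $(-\infty,0]$ and concave on $[0,\infty)$. Let $W^c$ consist of the PWFs that are convex on $[c,1]$, and let $W^c_d\subseteq W^c$ consist of those that are also concave on $[0,d]$. The inverse S-shaped PWFs with an unknown inflection point form the set $W^*=\bigcup_{q\in[0,1]}W^q_q$.

Throughout, $c,d\in(0,1]$ are fixed rational numbers, and $W$ stands for either $W^c_d$ or $W^*$. A *CPT decision maker* is an element of $U^S\times W\times W$.

**Definition 1** (*PWSD*). $X$ dominates $Y$ by weighted prospect stochastic dominance if $V(X)\ge V(Y)$ for all decision makers in $U^S\times W^c\times W^c$.

Requiring concavity for small probabilities leaves this relation unchanged (Baucells & Heukamp, 2006, Proposition 5). This fact motivates our question, but it is not used in the proofs.

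**Definition 2** (*Optimality*). A benchmark $Y\in\mathbb X$ is optimal in $\mathbb X$ for a decision maker if $V(Y)\ge V(X)$ for all $X\in\mathbb X$. It is strictly optimal if the inequality is strict for all $X\ne Y$.

A *menu* is a finite set $\mathbb X$ of prospects with rational outcomes and probabilities. Its *portfolio set* $\operatorname{conv}\mathbb X$ consists of the state-wise convex combinations of these prospects.

The class ∃ℝ contains the problems that reduce in polynomial time to deciding whether a Boolean combination of integer polynomial inequalities has a real solution. It is known that NP ⊆ ∃ℝ ⊆ PSPACE, and it is open whether NP = ∃ℝ. We use the following complete problems.

**Proposition 1** (Abrahamsen et al., 2022; Matoušek, 2014; Schaefer & Štefankovič, 2017). *Each of the following is ∃ℝ-complete to decide:*

*(a) whether a multivariate integer polynomial has a real zero;*

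*(b) whether a system of strict integer polynomial inequalities has a real solution;*

*(c) whether a system of equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_l$ and $\xi_i\xi_j=1$ has a solution with all variables in $[1/2,2]$.*

Parts (a) and (b) are Propositions 3.2 and 3.5 of Matoušek (2014), and part (c) is the problem ETR-INV of Abrahamsen et al. (2022).

## 3. Preferences compatible with one choice in discrete state-space

Consider $n$ equally likely states, and prospects whose losses $\ell_i=-X(s_i)$ satisfy $\ell_1\ge\dots\ge\ell_n\ge0$. For $u\in U^S$, the function $v(t)=-u(-t)$ is concave and strictly increasing on $[0,\infty)$, and (1) becomes

$$\Lambda(X):=-V(X)=\sum_{i=1}^n\pi_i\,v(\ell_i),\qquad \pi_i=w^-\Big(\frac in\Big)-w^-\Big(\frac{i-1}n\Big).\tag{2}$$

Suppose the benchmark has a positive loss $\ell_i$ in state $i$ that is not tied with another state. The *marginal value* of this state is

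$$m_i=\pi_i\,v'_-(\ell_i)>0,$$

where $v'_-$ is the left derivative. It is the rate at which $V$ grows when the loss in state $i$ is reduced. Thus, the ratios $m_i/m_j$ are the marginal rates of substitution at the benchmark.

### 3.1. Encoding product inequalities as menus

A *product system* in positive variables $z=(z_1,\dots,z_k)$ is a list of inequalities

$$A_g(z)B_g(z)\ge C_g(z)D_g(z),\qquad g=1,\dots,G,\tag{3}$$

where $A_g,B_g,C_g,D_g$ are nonzero linear forms with nonnegative rational coefficients. Let $Z$ be the set of its positive solutions, and let $Z^\circ$ be the set of those satisfying every inequality strictly. Omitting the index $g$, define

$$\alpha=A+D,\qquad\beta=B+D,\qquad\gamma=A+B+C+D,\qquad\omega=\alpha+\beta+\gamma+D.$$

Then $\gamma\ge\alpha$ and $\gamma\ge\beta$ for all positive $z$. Moreover, $\alpha\beta-\gamma D=AB-CD$, which gives

$$\frac{(\alpha+\gamma)(\beta+\gamma)}{\gamma}=\omega+\frac{AB-CD}{\gamma}.\tag{4}$$

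The following lemma shows how the left-hand side of (4) arises from two decision weights $\rho_1,\rho_2$ and two value increments $\sigma_1,\sigma_2$.

**Lemma 1.** *Let $\alpha,\beta,\gamma>0$, $\rho_1\ge\rho_2>0$ and $\sigma_1\ge\sigma_2>0$. If*

$$\rho_1\sigma_2\le\alpha,\qquad\rho_1(\sigma_1+\sigma_2)\le\alpha+\gamma,\qquad\rho_2\sigma_1\le\beta,\tag{5}$$

*then $(\rho_1+\rho_2)(\sigma_1+\sigma_2)\le(\alpha+\gamma)(\beta+\gamma)/\gamma$.*

The proofs are collected in Appendix A. The two orderings assumed in the lemma correspond to the concavity of $w^-$ and of $v$. The bound is attained when $\rho_1\sigma_1=\gamma$, $\rho_1\sigma_2=\alpha$ and $\rho_2\sigma_1=\beta$.

We now construct the *menu of a product system*. It has $\nu=k+3G+2$ loss states among $n=\lceil\nu/\min\{c,d\}\rceil$ equally likely states, and every prospect equals $0$ in the other states. The loss states are divided, in order, into $J=k+G+2$ blocks:

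- one single-state block for each variable;
- one three-state block for each inequality;
- two final single-state blocks.

Let $M\ge2$ be an integer that is at least the sum of the coefficients of each $\omega_g$. Block $b$ has the level $h_b=2M(J+1-b)$ and the window $[h_b-M,h_b+M]$. The benchmark $Y$ has the loss $h_b$ in a single-state block and the losses $(h_b+2,h_b,h_b)$ in a three-state block.

Each inequality $g$ contributes the four alternatives in Table 1. In the table, adding a linear form means adding its coefficients to the benchmark losses in states $1,\dots,k$. All other losses equal those of $Y$.

**Table 1.** Alternatives for inequality $g$, with $h=h_{k+g}$.

| Alternative | Added to losses in states $1,\dots,k$ | Losses in block $k+g$ |
|---|---|---|
| $X_{g1}$ | $\alpha_g$ | $(h+1,\ h,\ h)$ |
| $X_{g2}$ | $\alpha_g+\gamma_g$ | $(h,\ h,\ h)$ |
| $X_{g3}$ | $\beta_g$ | $(h+2,\ h,\ h-1)$ |
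| $X_{g4}$ | $-\omega_g$ | $(h+2,\ h+2,\ h+2)$ |

One further alternative $X_0$ is obtained from $Y$ by increasing the loss in state $\nu-1$ by $1$ and decreasing the loss in state $\nu$ by $1+\tau$. Here $\tau\in(0,1]$ is rational, and $\tau=1$ unless stated otherwise. The menu $\mathbb X$ consists of $Y$ and these $4G+1$ alternatives. Every loss stays in the window of its block. Hence, losses are non-increasing in the state index, and (2) applies throughout $\operatorname{conv}\mathbb X$.

**Theorem 1.** *Let $\mathbb X$ be the menu of a product system, and write $m=(m_1,\dots,m_k)$. Then the following statements hold:*

*(i) If $Y$ is optimal in $\mathbb X$ for a CPT decision maker, then $m\in Z$. If it is strictly optimal, then $m\in Z^\circ$.*

*(ii) Conversely, for each $z\in Z$ there is a CPT decision maker with $m=z$ for whom $Y$ is optimal in $\operatorname{conv}\mathbb X$. For $z\in Z^\circ$, the same holds with strict optimality.*

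*(iii) Whatever the system, $Y$ is strictly optimal in $\operatorname{conv}\mathbb X$ for some decision maker with linear $u$ and $w^-,w^+\in W^c$. In particular, no other portfolio dominates $Y$ by PWSD.*

The logic is as follows. Rejecting $X_{g1}$, $X_{g2}$ and $X_{g3}$ yields the bounds (5). Rejecting $X_{g4}$ requires the product in Lemma 1 to be at least $\omega_g$, and by (4) this forces inequality $g$. The alternative $X_0$ forces an unknown inflection point to lie beyond the three-state blocks. Statement (iii) holds because, without concavity, the middle state of each such block can receive an arbitrarily large weight.

### 3.2. Incorporating polynomial inequalities

Product systems can express general polynomial inequalities through auxiliary variables. Below, polynomials are given by arithmetic formulas in $+,-,\times$ and the constant $1$.

**Lemma 2.** *From integer polynomials $f_1,\dots,f_s$ in $\xi=(\xi_1,\dots,\xi_p)$, one can construct in polynomial time a product system with a distinguished variable $z_*$ such that*

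$$\{(z_1/z_*,\dots,z_p/z_*)\mid z\in Z\}=\{\xi\in\mathbb R^p_{>0}\mid f_j(\xi)\ge0\ \ \forall j\}.$$

*The same equality holds with $Z^\circ$ and $f_j(\xi)>0$. Each form has integer coefficients summing to at most $2$, and each inequality involves at most four variables.*

Together, Theorem 1 and Lemma 2 give the following universality result.

**Corollary 1.** *For any integer polynomials $f_1,\dots,f_s$, there is a menu of prospects with non-positive integer outcomes that has the following property. Over the CPT decision makers for whom $Y$ is optimal, the rates of substitution $(m_1/m_*,\dots,m_p/m_*)$ form exactly the set $\{\xi\in\mathbb R^p_{>0}\mid f_j(\xi)\ge0\ \forall j\}$. The same holds for strict optimality with $f_j(\xi)>0$, and for the portfolio set in place of the menu.*

Thus, one choice can reveal that a rate of substitution equals any prescribed positive algebraic number, or that it lies in a disconnected set. Under EUT, in contrast, the utility values compatible with a choice from a menu satisfy a system of linear inequalities.

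## 4. Computational complexity of optimality tests

### 4.1. Testing one observed choice

**Theorem 2.** *Deciding whether $Y$ is optimal in a given menu for some CPT decision maker is ∃ℝ-complete, and so is the corresponding problem for strict optimality. Both problems are ∃ℝ-hard for portfolio sets. Hardness holds even if*

- *the $n$ states are equally likely and the outcomes are non-positive integers of magnitude $O(n)$;*
- *each alternative in the menu differs from $Y$ in at most six states; and*
- *$Y$ is strictly optimal in the portfolio set for some decision maker in $U^S\times W^c\times W^c$.*

The last condition implies that $Y$ is undominated, so a dominance test returns the same answer on all these instances. The next corollary shows that this cannot be remedied by a different MILP model.

**Corollary 2.** *Unless NP = ∃ℝ, no polynomial-time algorithm converts a menu into a MILP problem with rational data that is feasible exactly when $Y$ is optimal for some CPT decision maker. The same holds with "infeasible" in place of "feasible".*

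The result for strict optimality shows that hardness is not caused by indifference. One might still suspect that it depends on implausibly curved functions. For $\eta>0$, call a decision maker *$\eta$-neutral* if any two difference quotients of $u$ are within a factor $1+\eta$ of each other, and the same holds for $w^-$ and for $w^+$. For small $\eta$, such a decision maker is close to maximizing the expected outcome.

**Theorem 3.** *Fix $\eta>0$. Among menus of non-positive prospects on equally likely states, it is ∃ℝ-hard to distinguish those in which $Y$ is optimal for some $\eta$-neutral CPT decision maker from those in which $Y$ is optimal for no CPT decision maker.*

### 4.2. Testing two observed choices

The preceding results rely on losses and on curvature. For a single choice among gains, the following elementary observation shows that the situation can be very different. An alternative *strictly first-order dominates* $Y$ if its sorted outcomes are at least those of $Y$ and the two distributions differ.

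**Proposition 2.** *Consider a menu of nonnegative integer-valued prospects on equally likely states. Then $Y$ is optimal for some decision maker if and only if no alternative strictly first-order dominates it. In this case, the decision maker can be chosen from $U^S\times W^*\times W^*$.*

A second observation restores the full difficulty, whether or not shape restrictions are imposed.

**Theorem 4.** *Consider any of the following classes: the CPT decision makers, the class $U^S\times W^c\times W^c$, or all decision makers. Given two menus of nonnegative prospects and a benchmark in each, it is ∃ℝ-complete to decide whether both benchmarks are optimal for one decision maker in the class. Hardness holds for equally likely states and integer outcomes.*

The second class is that of Xu and Liesiö (2025) with strictly increasing value functions. On nonnegative prospects, the third class is RDU. For RDU with equally likely states and integer outcomes, two is therefore the smallest number of choices for which the test is hard.

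## 5. Numerical examples

Both examples use $c=d=0.25$ and list only the states with losses.

### 5.1. An undominated benchmark that no decision maker chooses

Let $W=W^c_d$ and $n=12$. Let $Y$ have the losses $(8,6,3)$, and let the two alternatives have the losses $(6,6,4)$ and $(8,8,1)$. With linear $u$ and weights proportional to $(1,4,3)$, the weighted losses are proportional to $41$, $42$ and $43$. Hence, no other portfolio dominates $Y$ by PWSD.

However, if $Y$ is optimal for a decision maker with $u\in U^S$, then

$$\pi_2[v(8)-v(6)]\ \ge\ \pi_3[v(3)-v(1)]\ \ge\ 2\pi_3[v(4)-v(3)]\ \ge\ 2\pi_1[v(8)-v(6)].$$

This gives $\pi_2\ge2\pi_1$, which contradicts concavity on $[0,0.25]$.

### 5.2. A choice that reveals an irrational number

Consider the product system $z_1\cdot z_1\ge2z_2\cdot z_2$ and $2z_2\cdot z_2\ge z_1\cdot z_1$. Table 2 shows its menu for $M=11$ and $n=40$.

**Table 2.** Losses in the menu of Section 5.2. A dot denotes the benchmark losses.

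| Prospect | States 1–2 | States 3–5 | States 6–8 | States 9–10 |
|---|---|---|---|---|
| $Y$ | 132, 110 | 90, 88, 88 | 68, 66, 66 | 44, 22 |
| $X_{11}$ | 133, 111 | 89, 88, 88 | · | · |
| $X_{12}$ | 135, 114 | 88, 88, 88 | · | · |
| $X_{13}$ | 133, 111 | 90, 88, 87 | · | · |
| $X_{14}$ | 128, 104 | 90, 90, 90 | · | · |
| $X_{21}$ | 133, 112 | · | 67, 66, 66 | · |
| $X_{22}$ | 135, 115 | · | 66, 66, 66 | · |
| $X_{23}$ | 133, 111 | · | 68, 66, 65 | · |
| $X_{24}$ | 127, 104 | · | 68, 68, 68 | · |
| $X_0$ | · | · | · | 45, 20 |

By Theorem 1, $Y$ is optimal for some CPT decision makers, and all of them have $m_1/m_2=\sqrt2$. None of them has rational weights $\pi_i$ together with rational values at all the listed outcomes. Otherwise, interpolating $v$ linearly between these outcomes would preserve optimality and make $m_1/m_2$ rational.

A feasible MILP problem with rational data always has a rational solution. Therefore, no such model of any size has exactly the compatible weights and values as the projection of its feasible set. This conclusion requires no complexity assumption.

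## 6. Discussion and conclusions

Concavity of probability weighting for small probabilities is irrelevant for dominance under CPT, but it is decisive for optimality. Combined with convexity of the value function over losses, it allows one choice to express arbitrary polynomial constraints on preferences. Dominance models remain valid tools for finding improvements over a benchmark, and the empirical findings of Xu and Liesiö (2025) rest on this use. A failure to find an improvement, however, does not establish that the benchmark is consistent with CPT.

Our results concern exact optimality in the worst case, and they leave several questions open. Firstly, for general portfolio sets we prove only hardness, and the problem may lie above ∃ℝ. Secondly, the complexity of tests that tolerate a fixed choice error remains to be determined. Finally, the menus in Theorem 4 are not linear budget sets, and it would be useful to know whether this structure makes the test of RDU easier.

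## Appendix A. Proofs

**Proof of Lemma 1.** Put $x=\rho_1\sigma_1$ and $y=\rho_2\sigma_2$, so that $y\le x$. If $x\ge\gamma$, then

$$(\rho_1+\rho_2)(\sigma_1+\sigma_2)=\rho_1(\sigma_1+\sigma_2)\Big(1+\frac{\rho_2\sigma_1}{x}\Big)\le(\alpha+\gamma)\Big(1+\frac\beta\gamma\Big).$$

If $x<\gamma$, then $(\gamma-x)(\gamma-y)>0$. Since $xy=(\rho_1\sigma_2)(\rho_2\sigma_1)\le\alpha\beta$, this gives $x+y<\gamma+\alpha\beta/\gamma$. Adding $\rho_1\sigma_2\le\alpha$ and $\rho_2\sigma_1\le\beta$ completes the proof. □

**Proof of Theorem 1.** Write $\Delta(X)=\Lambda(X)-\Lambda(Y)$, so that $Y$ is optimal exactly when $\Delta\ge0$ on the feasible set.

*(i)* Let $i$ be the state of a single-state block, with benchmark loss $\ell_i$. Concavity of $v$ gives

$$\pi_i[v(\ell_i+t)-v(\ell_i)]\le m_it\qquad\forall\,t\in[-M,M].\tag{A.1}$$

We first show that $\pi_1\ge\dots\ge\pi_{\nu-2}$. For $W=W^c_d$, this follows from $\nu/n\le d$. For $W=W^*$, let $w^-\in W^q_q$. By (A.1),

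$$0\le\Delta(X_0)\le m_{\nu-1}-(1+\tau)m_\nu.$$

Since $v'_-(\ell_\nu)\ge v'_-(\ell_{\nu-1})>0$, it follows that $\pi_{\nu-1}>\pi_\nu$. Hence, $w^-$ is not convex on $[(\nu-2)/n,\nu/n]$. This implies $q>(\nu-2)/n$, which proves the claim.

Now fix $g$, put $h=h_{k+g}$, and evaluate all forms at $m$. The weights of the three states in block $k+g$ satisfy $\rho_0\ge\rho_1\ge\rho_2>0$. The increments $\sigma_j=v(h+j)-v(h+j-1)$ satisfy $\sigma_0\ge\sigma_1\ge\sigma_2>0$. Applying (A.1) to states $1,\dots,k$ yields

$$\begin{aligned}
0\le\Delta(X_{g1})&\le\alpha-\rho_0\sigma_2,\\
0\le\Delta(X_{g2})&\le\alpha+\gamma-\rho_0(\sigma_1+\sigma_2),\\
0\le\Delta(X_{g3})&\le\beta-\rho_2\sigma_0,\\
0\le\Delta(X_{g4})&\le(\rho_1+\rho_2)(\sigma_1+\sigma_2)-\omega.
\end{aligned}$$

Because $\rho_1\le\rho_0$ and $\sigma_1\le\sigma_0$, the first three lines imply (5). Lemma 1, identity (4) and the last line then give

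$$0\le\Delta(X_{g4})\le(AB-CD)/\gamma.$$

Thus, $m\in Z$. Under strict optimality $\Delta(X_{g4})>0$ for every $g$, and so $m\in Z^\circ$.

*(ii)* Evaluate all forms at $z$. For the weak statement, put $\theta=1$. For the strict statement, use (4) to choose $\theta\in(0,1)$ such that $\theta(\alpha_g+\gamma_g)(\beta_g+\gamma_g)/\gamma_g>\omega_g$ for all $g$.

Assign *target numbers* to the blocks as follows. Block $i\le k$ has the target $z_i$. Block $k+g$ has the targets $\theta\alpha_g$, $\theta\beta_g$ and $\theta\gamma_g$. The last two blocks have the targets $1+2\tau$ and $1$. Let $R$ be the ratio of the largest target to the smallest. Define the slopes of $v$ and the weights block by block:

- In a single-state block $b$ with target $a$, the slope is $R^b$ on the whole window, and the weight is $a/R^b$.
- In block $b=k+g$, the slope is $R^b$ on $[h_b-M,h_b+1]$ and $R^b\alpha_g/\gamma_g$ on $[h_b+1,h_b+M]$. The three weights are $\theta\gamma_g/R^b$, $\theta\gamma_g/R^b$ and $\theta\beta_g/R^b$.

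Outside the windows, continue $v$ with the adjacent slope, and set $v(0)=0$. Put $\pi_i=\pi_\nu$ for $i>\nu$.

Since $1/R\le\alpha_g/\gamma_g\le1$, the slopes in window $b$ are non-increasing and lie in $[R^{b-1},R^b]$. Windows with larger $b$ contain smaller losses, so $v$ is concave. The weights are non-increasing within blocks because $\beta_g\le\gamma_g$, and between blocks by the choice of $R$.

Divide the weights by their sum and multiply $v$ by this sum, which leaves all products of weights and values unchanged. Let $w^-$ be the piecewise linear PWF with these increments. It is concave on $[0,1]$ and linear on $[\nu/n,1]\supseteq[c,1]$, so it belongs to both $W^c_d$ and $W^*$. Let $w^+$ be the identity, and extend $u$ to gains with its slope at zero.

This is a CPT decision maker with $m=z$, and (A.1) holds with equality. Direct substitution gives $\Delta(X_0)=\tau$ and

$$\Delta(X_{g1})=(1-\theta)\alpha_g,\qquad\Delta(X_{g2})=(1-\theta)(\alpha_g+\gamma_g),\qquad\Delta(X_{g3})=(1-\theta)\beta_g,$$

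$$\Delta(X_{g4})=\theta(\alpha_g+\gamma_g)(\beta_g+\gamma_g)/\gamma_g-\omega_g.$$

By (4) and the choice of $\theta$, these numbers are nonnegative in the weak case and positive in the strict case.

Finally, (2) shows that $\Lambda$ is concave on $\operatorname{conv}\mathbb X$. Hence, $\Delta$ at a portfolio is at least the corresponding average of its values on $\mathbb X$. Both optimality and strict optimality therefore extend to $\operatorname{conv}\mathbb X$.

For later use, note that in this construction

$$\text{any two slopes of }u,\text{ and any two weights }\pi_i,\text{ are within a factor }R^J.\tag{A.2}$$

*(iii)* Let $u(t)=t$, and let $w^+$ be the identity. Before normalization, give the weights $(\rho,M,\rho)$ to each three-state block, the weight $3$ to state $\nu-1$, and the weight $1$ to all other states. The piecewise linear PWF with these increments is linear on $[c,1]$, and so it lies in $W^c$.

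Evaluate the forms at $(1,\dots,1)$. Up to normalization, the values of $\Delta$ at $X_{g1},\dots,X_{g4}$ and $X_0$ are

$$\alpha_g-\rho,\qquad\alpha_g+\gamma_g-2\rho,\qquad\beta_g-\rho,\qquad2(M+\rho)-\omega_g,\qquad2-\tau.$$

All of them are positive for small $\rho>0$. Since $\Lambda$ is linear on $\operatorname{conv}\mathbb X$, the benchmark is strictly optimal there. □

**Proof of Lemma 2.** Represent each subformula as a difference $P-Q$ of two quantities that are positive for $\xi>0$. An input $x\in\{1,\xi_1,\dots,\xi_p\}$ is represented by the pair $(x+1,1)$. The sum, difference and product of $(P,Q)$ and $(P',Q')$ are represented by

$$(P+P',\,Q+Q'),\qquad(P+Q',\,Q+P'),\qquad(PP'+QQ',\,PQ'+QP').$$

This gives a straight-line program of linear length that uses only additions and multiplications and computes pairs with $f_j=P_j-Q_j$.

For each computed quantity $e$, introduce two variables $\underline e$ and $\overline e$. For the input $1$, both symbols denote $z_*$, and for the input $\xi_i$, both denote $z_i$. Impose

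$$\begin{aligned}
(\underline a+\underline b)z_*&\ge\underline e\,z_*, & \overline e\,z_*&\ge(\overline a+\overline b)z_* &&\text{if }e=a+b,\\
\underline a\,\underline b&\ge\underline e\,z_*, & \overline e\,z_*&\ge\overline a\,\overline b &&\text{if }e=ab,
\end{aligned}$$

and $\underline{P_j}\,z_*\ge\overline{Q_j}\,z_*$ for every $j$. The forms have the stated properties.

By homogeneity, we may assume $z_*=1$. In any solution, induction gives $\underline e\le e(\xi)\le\overline e$ at $\xi=(z_1,\dots,z_p)$. Hence, $f_j(\xi)\ge0$, with strict inequality for a solution in $Z^\circ$.

Conversely, if all $f_j(\xi)\ge0$, then the exact values form a solution. If all $f_j(\xi)>0$, define $\underline e$ recursively as $1-\varepsilon$ times the result of its operation on the lower variables. Define $\overline e$ similarly, using $1+\varepsilon$ and the upper variables. By continuity, all inequalities are strict for small $\varepsilon>0$. □

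**Proof of Corollary 1.** Apply Theorem 1(i)–(ii) to the system of Lemma 2. Its coefficients are integers, and hence so are the outcomes. □

**Proof of Theorem 2.** We first prove membership. Formula (1) uses $u$ only at the outcomes in the menu, and $w^\pm$ only at the cumulative and decumulative probabilities of its prospects. Add $-1,0,1$ to the first grid and $0,c,d,1$ to the second, and treat the function values on these grids as real unknowns.

Impose the normalizations and strict monotonicity. Express convexity and concavity by ordering consecutive difference quotients on the relevant intervals. For $W^*$, add the inflection point of each PWF as an unknown grid point, and take the disjunction over its possible positions in the grid. These conditions are necessary, and linear interpolation and extension show that they are sufficient. Together with the bilinear inequalities $V(Y)\ge V(X)$, or their strict versions, they form an existential formula of polynomial size.

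For hardness, take an instance of Proposition 1(a), written as $f\ge0$ and $-f\ge0$. For strict optimality, take an instance of Proposition 1(b) instead. Replace each real variable by the difference of two positive variables, apply Lemma 2, and construct the menu with $M=18$.

By Theorem 1, the instance is solvable if and only if $Y$ is optimal (respectively, strictly optimal) for some CPT decision maker. This equivalence holds in both $\mathbb X$ and $\operatorname{conv}\mathbb X$. The construction takes polynomial time, and the losses are integers not exceeding $36J+18=O(n)$. Each alternative changes at most four of the states $1,\dots,k$ and at most two other states. The last condition of the theorem is Theorem 1(iii). □

**Proof of Corollary 2.** Feasibility of a MILP problem with rational data is in NP (see, e.g., Conforti et al., 2014). By Theorem 2, an algorithm of the first kind gives ∃ℝ ⊆ NP. An algorithm of the second kind gives NP ⊆ ∃ℝ ⊆ coNP. This implies NP = coNP, and again NP = ∃ℝ. □

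**Proof of Theorem 3.** Take an instance of Proposition 1(c) and a rational $\varepsilon\in(0,1/4]$. We encode $\xi_i$ by $z_i=(1+\varepsilon\xi_i)z_*$. Impose $(1+\varepsilon/2)z_*\le z_i\le(1+2\varepsilon)z_*$, and translate the equations as follows:

$$\begin{aligned}
\xi_i=1:&\quad z_i=(1+\varepsilon)z_*;\\
\xi_i+\xi_j=\xi_l:&\quad z_i+z_j=z_l+z_*;\\
\xi_i\xi_j=1:&\quad z'z_*=z_iz_j\quad\text{and}\quad z'+z_*=z_i+z_j+\varepsilon^2z_*.
\end{aligned}$$

Here $z'$ is a new variable for each equation of the third type. The translated constraints have a positive solution exactly when the original instance is solvable.

Write each equation as two inequalities, and multiply the linear inequalities by $z_*$. This gives a product system in which each $D_g$ is a single variable and every form has a coefficient sum of at most $3$. Next, replace $(A_g,B_g,C_g,D_g)$ by $(\varepsilon A_g,\varepsilon B_g,\varepsilon^2C_g,D_g)$, which leaves $Z$ unchanged. Construct the menu of the resulting system with $\tau=\varepsilon$. Its number of blocks $J$ does not depend on $\varepsilon$.

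If the instance is unsolvable, then by Theorem 1(i) the benchmark is optimal for no CPT decision maker. If it is solvable, take a solution with $z_*=1$. All its variables lie in $[1,(1+2\varepsilon)^2]\subseteq[1,1+5\varepsilon]$. Therefore,

$$1\le D_g\le\alpha_g,\beta_g\le\gamma_g\le(1+5\varepsilon)(1+9\varepsilon)\le e^{14\varepsilon}.$$

With $\theta=1$, all targets in the proof of Theorem 1(ii) lie in $[1,e^{14\varepsilon}]$, and so $R^J\le e^{14J\varepsilon}$. Choose $\varepsilon=1/(KJ)$ for a fixed integer $K\ge\max\{4,14/\ln(1+\eta)\}$. By (A.2), the constructed decision maker is $\eta$-neutral, and the reduction takes polynomial time. □

**Proof of Proposition 2.** Necessity follows from strict monotonicity. For sufficiency, sort the outcomes of each prospect in non-increasing order, and let $H\ge1$ bound all outcomes. Put $\phi(t)=|\{i\mid y_i\ge t\}|$ and take $R>nH$.

Let $u$ have the slope $R^{\phi(t)}$ on $[t-1,t]$ for each integer $t\ge1$. Let $w^+$ be piecewise linear with increments proportional to $R^{-i}$. Both functions are concave. Taking $u$ linear on losses and $w^-$ equal to the identity gives a decision maker in $U^S\times W^*\times W^*$.

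The value $V(X)$ is proportional to the sum of $R^{\phi(t)-i}$ over the pairs $(i,t)$ with $1\le t\le x_i$. A term is at least $1$ if $t\le y_i$, and at most $1/R$ otherwise. Hence, $V(Y)>V(X)$ whenever $x_i<y_i$ for some $i$. By assumption, every other alternative has the same distribution as $Y$. □

**Proof of Theorem 4.** Membership follows as in Theorem 2, retaining only the shape constraints of the class in question.

For hardness, start from Proposition 1(a) as in that proof, and obtain a product system from Lemma 2. For each inequality, now put

$$\alpha=B+C,\qquad\beta=B+D,\qquad\gamma=A+B+C+D.$$

Then $\gamma B-\alpha\beta=AB-CD$, and all coefficients of these forms are integers between $0$ and $8$.

For each variable, create eight single-state blocks of type 1 and eight of type 2. For each inequality, create one two-state block. Number the blocks $b=1,\dots,J$, and give block $b$ the window $[h,h+2]$ with $h=2(J+1-b)$. If the blocks contain $\nu$ states in total, add states with outcome $0$ to obtain $n=\lceil\nu/\min\{c,d\}\rceil$ equally likely states. The benchmarks have the following gains:

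| Block | $Y_1$ | $Y_2$ |
|---|---|---|
| Type 1 | $h+1$ | $h$ |
| Type 2 | $h$ | $h+1$ |
| Two-state | $(h+2,\ h+1)$ | $(h,\ h)$ |

All prospects below have gains that are non-increasing in the state index. Hence, $V(X)=\sum_i\pi_iu(x_i)$, where $\pi_i$ now denotes the increments of $w^+$.

To *switch* a single-state block is to exchange its outcome between $h$ and $h+1$. Doing so changes $V$ by plus or minus the block's *worth* $\pi_i[u(h+1)-u(h)]$. For each variable, and each pair of its blocks of different types, include in menu $j\in\{1,2\}$ the prospect obtained from $Y_j$ by switching both blocks. These alternatives are all weakly rejected exactly when the sixteen blocks of each variable have a common worth $z_i>0$.

To switch a *form* in a given type is to switch, for each variable, as many of its blocks of that type as its coefficient in the form. For each inequality, let $\rho_1,\rho_2$ be the weights of its two states, and put $\sigma_j=u(h+j)-u(h+j-1)$. Add the following four alternatives, each obtained by modifying the benchmark of its menu:

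| Menu | Gains in the two-state block | Switched form | Weakly rejected exactly when |
|---|---|---|---|
| 1 | $(h+1,\ h+1)$ | $\alpha$, type 2 | $\rho_1\sigma_2\ge\alpha(z)$ |
| 1 | $(h+2,\ h)$ | $\beta$, type 2 | $\rho_2\sigma_1\ge\beta(z)$ |
| 1 | $(h+2,\ h+2)$ | $B$, type 1 | $\rho_2\sigma_2\le B(z)$ |
| 2 | $(h+1,\ h)$ | $\gamma$, type 2 | $\rho_1\sigma_1\le\gamma(z)$ |

If both benchmarks are optimal for some decision maker, then

$$\gamma B\ge(\rho_1\sigma_1)(\rho_2\sigma_2)=(\rho_1\sigma_2)(\rho_2\sigma_1)\ge\alpha\beta$$

for every inequality. Thus, $z\in Z$. No shape restriction has been used.

Conversely, let $z\in Z$, and let $R$ be the ratio of the largest to the smallest of the numbers $z_i,\alpha_g(z),\beta_g(z),\gamma_g(z)$. In a block $b$ of variable $i$, give $u$ the slope $R^b$ and the state the weight $z_i/R^b$. In a two-state block $b$, use the slopes $R^b$ on $[h,h+1]$ and $R^b\alpha/\gamma$ on $[h+1,h+2]$, and the weights $\gamma/R^b$ and $\beta/R^b$.

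Extend and normalize these slopes and weights as in the proof of Theorem 1(ii). The argument given there shows that $u$ is concave on gains, and that $w^+$ is concave on $[0,1]$ and linear on $[c,1]$. With $u$ linear on losses and $w^-$ equal to the identity, this decision maker belongs to all three classes.

Every block of variable $i$ has the worth $z_i$. Moreover, $\rho_1\sigma_2=\alpha$, $\rho_2\sigma_1=\beta$, $\rho_1\sigma_1=\gamma$ and $\rho_2\sigma_2=\alpha\beta/\gamma\le B$. Hence, both benchmarks are optimal. □
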